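# Scoring Rules as Logarithms: A Short Convergence Proof for Perturbed FTRL in Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) prove that continuous-time Follow-the-Regularized-Leader (FTRL) with a Bregman payoff perturbation converges in the last iterate in monotone extensive-form games. We give a short, self-contained proof of their main theorem, with the same Lyapunov inequality and no additional hypothesis. The proof uses the proper scoring rule of a convex function in place of the logarithm. In these coordinates FTRL takes the form of the replicator equation, the perturbation becomes a log-ratio, and the Lyapunov function is affine. One telescoping sum along a play then reduces the inequality to four lines. The same identities also yield their results on anchoring updates and on two-player zero-sum games.

## 1 Introduction

In extensive-form games (EFGs), no-regret algorithms usually approach an equilibrium only on average (Zinkevich et al., 2007), while the strategies actually played may cycle (Mertikopoulos et al., 2018). One remedy is to penalize each player for moving away from an *anchoring strategy*. Perolat et al. (2021) showed that a Kullback–Leibler (KL) penalty makes behavioral-form FTRL converge.

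Anonymous (2026), hereafter *the source paper*, extend this guarantee to a general strongly convex potential. Their main result, Theorem 3, bounds the derivative of a reach-weighted Bregman divergence along perturbed FTRL (PFTRL). Their proof is the only one we know at this generality. It passes through five lemmas, including two long summations over the game tree. It then expands the Bregman terms and appeals to Lyapunov theory.

We shorten the argument by changing coordinates. Given a convex function $f$ on a simplex, let $L_f(q)$ list the values at the vertices of the tangent plane to $f$ at $q$. This is the proper scoring rule of $f$ (Savage, 1971), and it equals $\ln q$ when $f$ is negative entropy. The perturbation and every divergence in the theorem are differences of such vectors, or averages of such differences. The anchor therefore cancels by subtraction, and no Bregman terms remain to be rearranged.

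A second simplification concerns the tree. When a player deviates, we keep the perturbation frozen at the current profile, so that it is an ordinary payoff. The tree then enters only once, through the telescoping argument of Kakade & Langford (2002).

Section 4.1 contains the whole proof and uses no lemma from earlier work. Sections 4.2 and 5 give further consequences. The individual ingredients are classical, and Appendix A identifies their origins.

## 2 Preliminaries

Fix a finite EFG with perfect recall, player set $N$ and root $h_{\rm init}$. At a nonterminal history $h$, the mover $P(h)$, who is a player or chance, selects $a\in A(h)$. Play moves to $ha$, and player $i$ receives $u_i(h,a)$. Every chance action has positive probability.

Player $i$ has information sets $X_i$, and $x(h)$ is the information set containing $h$. A profile $\pi$ specifies a distribution $\pi(x)\in\Delta(A(x))$ at each information set $x$. It is *interior* if all these distributions have full support. We write $\pi(a|h)$ for the probability of $a$ at $h$, also when chance moves.

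**Reach probabilities.** The probability of reaching $h$ factors as $\rho^\pi(h)=\rho_i^\pi(h)\rho_{-i}^\pi(h)$. The first factor collects the moves of $i$, and the second collects all other moves, including those of chance. By perfect recall, $\rho_i^\pi(h)$ has a common value $\rho_i^\pi(x)$ on each $x\in X_i$. Set
$$z^\pi(x,a):=\rho_i^\pi(x)\,\pi(a|x)\qquad(i\in N,\ x\in X_i,\ a\in A(x)).\tag{1}$$
Inner products with $z^\pi$ run over the pairs $(x,a)$ of all players.

**Values.** Let $V_i(\pi)$ be the expected total payoff of $i$. The total gain from unilateral deviations from $\pi$ to $\tau$ is
$$G(\tau,\pi):=\sum_{i\in N}\big(V_i(\tau_i,\pi_{-i})-V_i(\pi)\big).\tag{2}$$
Thus $\pi$ is a Nash equilibrium exactly when $G(\tau,\pi)\le0$ for all $\tau$. The game is *monotone* if
$$G(\tau,\pi)+G(\pi,\tau)\ge0\qquad\text{for all }\pi,\tau.\tag{3}$$
This is Definition 3.2 of Perolat et al. (2021). The source paper prints the condition player by player, and summing its version over $i$ gives Eq. 3.

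**Other notation.** Let $f$ be convex and differentiable on the relative interior of a simplex. Its gradient is then continuous there, and its Bregman divergence is $D_f(p,q):=f(p)-f(q)-\langle\nabla f(q),p-q\rangle$. If $f$ is strongly convex, then $D_f(p,q)\ge\frac m2\|p-q\|^2$ for some $m>0$. For interior profiles, put
$$\mathcal D_f(\tau,\pi):=\sum_{i\in N}\sum_{x\in X_i}\rho_i^\tau(x)\,D_f(\tau(x),\pi(x)).\tag{4}$$
The function $f$ may vary with the information set, and we suppress this in the notation.

## 3 Perturbed FTRL

Fix a strength $\mu>0$ and an interior anchoring profile $\sigma$. Each interior profile $\pi$ determines a perturbation $d_i^{\pi,\sigma}(h,a)$, specified in Section 4. The perturbed Q-values and counterfactual values are
$$q_i^{\pi,\sigma}(h,a):=\sum_{h'a'\sqsupseteq ha}\frac{\rho^\pi(h'a')}{\rho^\pi(ha)}\big(u_i(h',a')+\mu\, d_i^{\pi,\sigma}(h',a')\big),\tag{5}$$
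$$v_i^{\pi,\sigma}(x,a):=\sum_{h\in x}\rho_{-i}^\pi(h)\,q_i^{\pi,\sigma}(h,a).\tag{6}$$
The sum in Eq. 5 covers the move $(h,a)$ and all moves below it.

A *PFTRL trajectory* $(\pi^t)_{t\ge0}$ satisfies, at each $x\in X_i$,
$$\pi^t(x)=\operatorname*{arg\,max}_{p\in\Delta(A(x))}\big\{\langle y^t(x),p\rangle-\psi_i(p)\big\},\qquad y^t(x)=y^0(x)+\int_0^t v_i^{\pi^s,\sigma}(x,\cdot)\,ds.\tag{7}$$
The source paper takes $y^0=0$, and we allow any $y^0$. As there, each regularizer $\psi_i:\Delta(A(x))\to\mathbb R$ is strongly convex and Legendre. In particular, it is continuous, differentiable on the relative interior, and infinitely steep at the boundary. The maximizer is therefore unique and interior.

The *advantage* of action $a$ at $x\in X_i$ is
$$\alpha^\pi(x,a):=v_i^{\pi,\sigma}(x,a)-\langle v_i^{\pi,\sigma}(x,\cdot),\pi(x)\rangle.\tag{8}$$

## 4 Theoretical analysis for monotone games

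**Definition 1** (Stationary point). *A profile $\pi$ is stationary if $\langle v_i^{\pi,\sigma}(x,\cdot),p-\pi(x)\rangle\le0$ for all $i$, $x\in X_i$ and $p\in\Delta(A(x))$. Equivalently, $\alpha^\pi\le0$ entrywise.*

Let the potential $\phi$ be convex and differentiable on the relative interior of each simplex. The correction introduced in the source paper is
$$\Gamma^{\pi,\sigma}(x,a):=g_a+D_\phi(\pi(x),\sigma(x))-\langle g,\pi(x)\rangle,\qquad g:=\nabla\phi(\pi(x))-\nabla\phi(\sigma(x)).\tag{9}$$

**Theorem 2** (Anonymous, 2026, Theorem 3). *Let the game be monotone, let*
$$d_i^{\pi,\sigma}(h,a):=-\frac{\mathbf 1[P(h)=i]}{|x(h)|\,\rho_{-i}^\pi(h)}\,\Gamma^{\pi,\sigma}(x(h),a),\tag{10}$$
*and let $\hat\pi=\pi^{\mu,\sigma}$ be an interior stationary point. Every PFTRL trajectory satisfies*
$$\frac{d}{dt}\mathcal D_\psi(\hat\pi,\pi^t)\le-\mu\big(\mathcal D_\phi(\hat\pi,\pi^t)+\mathcal D_\phi(\pi^t,\hat\pi)\big).\tag{11}$$
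*If $\phi$ is strongly convex, as in the source paper, then $\pi^t\to\hat\pi$.*

The two corollaries below keep these hypotheses and use the entropy regularizer $\psi_i(p)=\sum_ap_a\ln p_a$. In that case $\mathcal D_\psi$ is the reach-weighted KL divergence.

**Corollary 3** (KL). *If $\phi=\psi$, then $\mathcal D_\psi(\hat\pi,\pi^t)\le e^{-\mu t}\,\mathcal D_\psi(\hat\pi,\pi^0)$.*

**Corollary 4** (Reverse KL). *At $x$, take $\phi(p)=-\sum_a\sigma(a|x)\ln p_a$, so that $D_\phi(p,\sigma(x))=\mathrm{KL}(\sigma(x),p)$. Then $\mathcal D_\psi(\hat\pi,\pi^t)\le e^{-\mu\xi t}\,\mathcal D_\psi(\hat\pi,\pi^0)$, where $\xi=\min_{x,a}\sigma(a|x)$.*

**Remark 5.** *Eq. 11 in fact holds with equality. Moreover, a trajectory defined for all $t\ge0$, which the source paper takes as given, exists for every $y^0$. The proof of Theorem 2 uses neither fact.*

Appendices B and C prove the corollaries and the remark.

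### 4.1 Proof of Theorem 2

For an interior point $q$ of a simplex with vertices $e_a$, define the *scoring rule*
$$L_f(q)_a:=f(q)+\langle\nabla f(q),e_a-q\rangle.\tag{12}$$
For a profile $\pi$, let $L_f(\pi)$ have entries $L_f(\pi(x))_a$. Subtracting two instances of Eq. 12 gives
$$L_f(p)_a-L_f(q)_a=D_f(p,q)+\langle\nabla f(p)-\nabla f(q),e_a-p\rangle.$$
The right-hand side is the expression in Eq. 9, and its mean over $a\sim p$ is $D_f(p,q)$. Hence
$$\Gamma^{\pi,\sigma}=L_\phi(\pi)-L_\phi(\sigma),\qquad \mathcal D_f(\tau,\pi)=\langle z^\tau,L_f(\tau)-L_f(\pi)\rangle.\tag{13}$$

The first lemma is the replicator equation $\frac d{dt}\ln\pi^t=\alpha^{\pi^t}$ with $L_\psi$ in place of $\ln$.

**Lemma 6.** *Along PFTRL, $\frac d{dt}L_\psi(\pi^t)=\alpha^{\pi^t}$.*

*Proof.* Fix $x\in X_i$ and omit it from the notation. Let $\lambda^t$ be the maximum value in Eq. 7. The maximizer is interior, so $\langle\nabla\psi(\pi^t),e_a-\pi^t\rangle=\langle y^t,e_a-\pi^t\rangle$. Therefore
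$$L_\psi(\pi^t)_a=y^t_a-\lambda^t.$$
A unique maximizer over a compact set depends continuously on $y$. Thus the trajectory is continuous, and $\dot y^t=v_i^{\pi^t,\sigma}$. Evaluating the objectives at times $s$ and $t$ at each other's maximizers gives
$$\langle y^s-y^t,\pi^t\rangle\le\lambda^s-\lambda^t\le\langle y^s-y^t,\pi^s\rangle.$$
Divide by $s-t$ and let $s\to t$ to obtain $\dot\lambda^t=\langle\dot y^t,\pi^t\rangle$. So $\dot y_a^t-\dot\lambda^t$ is the advantage in Eq. 8. ∎

**Lemma 7.** *For every interior profile $\pi$ and every profile $\tau$,*
$$\langle z^\tau,\alpha^\pi\rangle=G(\tau,\pi)-\mu\langle z^\tau-z^\pi,\Gamma^{\pi,\sigma}\rangle.\tag{14}$$

*Proof.* Fix $i$ and regard $r:=u_i+\mu d_i^{\pi,\sigma}$ as a fixed payoff. Let $W_i^\pi(\nu)$ be its expected total when the profile $\nu$ is played. Put $w(h):=\sum_a\pi(a|h)q_i^{\pi,\sigma}(h,a)$, with $w=0$ at terminal histories. By Eq. 5, $q_i^{\pi,\sigma}(h,a)=r(h,a)+w(ha)$ and $w(h_{\rm init})=W_i^\pi(\pi)$. Summing over the moves of any complete play therefore gives
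$$\sum_{(h,a)}\big(q_i^{\pi,\sigma}(h,a)-w(h)\big)=\sum_{(h,a)}r(h,a)-W_i^\pi(\pi).$$

Take expectations under $(\tau_i,\pi_{-i})$. On the left, the moves of chance and of the other players follow $\pi$, so they have mean zero. A move $(h,a)$ with $h\in x\in X_i$ occurs with probability $z^\tau(x,a)\rho_{-i}^\pi(h)$, so the sum over $h\in x$ contributes $z^\tau(x,a)\alpha^\pi(x,a)$. Adding over the players,
$$\langle z^\tau,\alpha^\pi\rangle=\sum_{i\in N}\big(W_i^\pi(\tau_i,\pi_{-i})-W_i^\pi(\pi)\big).\tag{15}$$
By Eq. 10, $\sum_{h\in x}\rho_{-i}^\pi(h)d_i^{\pi,\sigma}(h,a)=-\Gamma^{\pi,\sigma}(x,a)$. The same move probabilities thus give
$$W_i^\pi(\tau_i,\pi_{-i})=V_i(\tau_i,\pi_{-i})-\mu\sum_{x\in X_i}\sum_a z^\tau(x,a)\Gamma^{\pi,\sigma}(x,a).$$
Insert this formula and its special case $\tau=\pi$ into Eq. 15. ∎

**The inequality.** Write $\pi=\pi^t$ and $J(t)=\mathcal D_\psi(\hat\pi,\pi^t)$. Then
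$$\begin{aligned}
-\dot J(t)&=\langle z^{\hat\pi},\alpha^\pi\rangle&&\text{(Eq. 13 and Lemma 6)}\\
&\ge\langle z^{\hat\pi},\alpha^\pi\rangle+\langle z^\pi,\alpha^{\hat\pi}\rangle&&(\alpha^{\hat\pi}\le0)\\
&=G(\hat\pi,\pi)+G(\pi,\hat\pi)+\mu\langle z^{\hat\pi}-z^\pi,L_\phi(\hat\pi)-L_\phi(\pi)\rangle&&\text{(Lemma 7 and Eq. 13)}\\
&\ge\mu\big(\mathcal D_\phi(\hat\pi,\pi)+\mathcal D_\phi(\pi,\hat\pi)\big)&&\text{(Eqs. 3 and 13).}
\end{aligned}\tag{16}$$
This is Eq. 11.

**Convergence.** By Eq. 11, the nonnegative function $J$ is nonincreasing, and $\int_0^\infty\mathcal D_\phi(\hat\pi,\pi^t)\,dt\le J(0)/\mu$. Hence $\mathcal D_\phi(\hat\pi,\pi^{t_k})\to0$ along some sequence $t_k\to\infty$. The weights $\rho_i^{\hat\pi}(x)$ are positive constants, so strong convexity of $\phi$ gives $\pi^{t_k}\to\hat\pi$. Since $L_\psi$ is continuous at $\hat\pi$, we get $J(t_k)\to0$. As $J$ is nonincreasing, $J(t)\to0$. Strong convexity of $\psi$ now gives $\pi^t\to\hat\pi$. ∎

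### 4.2 Convergence to an equilibrium point

Lemma 7 also controls the outer iteration, in which each stationary point becomes the next anchor. We keep the compactness hypothesis of the source paper. Its assumption that the stationary point depends continuously on the anchor is not needed.

**Theorem 8** (cf. Anonymous, 2026, Theorem 9). *Let the game be monotone, and use Eq. 10 with a fixed strongly convex $\phi$. Suppose that $\sigma^{k+1}$ is stationary for the anchor $\sigma^k$ for every $k\ge0$, and that all $\sigma^k$ lie in a compact set of interior profiles. Then $\sigma^k$ converges to a Nash equilibrium of the unperturbed game.*

The proof is in Appendix D.

## 5 Two-player zero-sum specialization

The derivation of Eq. 15 did not use the form of the perturbation. It therefore also covers the second construction of the source paper, in which the mover pays the correction to the opponent.

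**Theorem 9** (Anonymous, 2026, Theorem 11). *Let $N=\{1,2\}$, let $V_1=-V_2$, and let $\phi$ be strongly convex. Set*
$$d_i^{\pi,\sigma}(h,a):=\big(\mathbf 1[P(h)=3-i]-\mathbf 1[P(h)=i]\big)\,\Gamma^{\pi,\sigma}(x(h),a),$$
*and let $\hat\pi$ be an interior stationary point. Then every PFTRL trajectory converges to $\hat\pi$. Writing $\pi(h)$ for $\pi(x(h))$, it satisfies*
$$\frac d{dt}\mathcal D_\psi(\hat\pi,\pi^t)\le-\mu\sum_{i\in N}\sum_{h:P(h)=i}\Big(\rho^{\hat\pi_i,\pi^t_{-i}}(h)D_\phi(\hat\pi(h),\pi^t(h))+\rho^{\pi_i^t,\hat\pi_{-i}}(h)D_\phi(\pi^t(h),\hat\pi(h))\Big).\tag{17}$$

The proof is in Appendix E.

## 6 Conclusion

Once logarithms are replaced by scoring rules, a general Bregman perturbation is no harder to analyze than the KL perturbation. The fixed-anchor theorem rests on one local differentiation and one telescoping sum. Like those of the source paper, our statements concern continuous time and exact anchor updates. They do not cover the discrete-time algorithm.

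## A Related literature

The theorems reproved here and the correction $\Gamma$ are due to Anonymous (2026). The reach-weighted Lyapunov function, and the plan of combining its derivative with monotonicity, go back to Perolat et al. (2021). Their Corollary 5.1 treats the KL perturbation and retains one of the two divergences. Reverse-KL perturbations and anchor updates are studied by Abe et al. (2022; 2024) and, in EFGs under sampling, by Masaka et al. (2025).

Eq. 12 is Savage's (1971) representation of a proper scoring rule, and Ovcharov (2018) surveys its relation to Bregman divergences. Chen & Vaughan (2010) connect scoring rules with FTRL. Lemma 6 is a coordinatewise form of the derivative of the Fenchel coupling of Mertikopoulos & Sandholm (2016). The splitting of $\Gamma$ into a $\pi$-part and a $\sigma$-part occurs, in expanded form, within the calculations of Appendices F.3 and G of the source paper. We start from that splitting and use the same map for the dynamics and the Lyapunov function.

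Eq. 15 is the performance difference identity of Kakade & Langford (2002). In EFGs it appears as the regret decomposition of Zinkevich et al. (2007) and Farina et al. (2019); see also Lemma 5.1 of Liu et al. (2023) and Lemma 4.3 of Meng et al. (2025). The last two papers combine it with regularization to analyze other, discrete-time algorithms for two-player zero-sum games. Liu et al. (2023) also identify $\mathcal D_f$ with the Bregman divergence of a dilated function in the sense of Hoda et al. (2010). Our proof does not need dilation.

The proof in Section 4.1 removes three parts of the argument in the source paper:

- Their Lemmas 12 and 13 sum over the tree separately for the payoff and for the perturbation. The second sum introduces values built from the perturbation at the deviating profile $(\tau_i,\pi_{-i})$ and later cancels them. Such rewards also occur in Lemma 3.1 of Perolat et al. (2021). With the perturbation frozen, they never arise.
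- Their Lemmas 2 and 8 and Appendix F.3 carry the opponents' reach probabilities through the estimate, and then expand and regroup the Bregman terms. Here those probabilities disappear in Lemma 7, and Eq. 13 makes the remainder a single inner product.
- Their final step cites Lyapunov theory. Here convergence follows by integrating Eq. 11.

## B Proof of Corollaries 3 and 4

If $\phi-\xi\psi$ is convex, then $D_\phi\ge\xi D_\psi$. Eq. 11 then gives $\dot J\le-\mu\xi J$, so $J(t)\le e^{-\mu\xi t}J(0)$. In Corollary 3, take $\xi=1$. In Corollary 4, the Hessian of $\phi-\xi\psi$ is diagonal with entries $\sigma(a|x)/p_a^2-\xi/p_a\ge0$. ∎

By Eq. 13, the corrections in the two cases are
$$\ln\frac{\pi(a|x)}{\sigma(a|x)}\qquad\text{and}\qquad\mathrm{KL}(\sigma(x),\pi(x))+\frac{\pi(a|x)-\sigma(a|x)}{\pi(a|x)}.$$
Equations 16 and 17 of the source paper print the action-dependent terms with the opposite sign. The signs above are the ones that follow from its general definition.

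## C Proof of Remark 5

**Equality.** We show that both inequalities in Eq. 16 are tight. The vector $\alpha^{\hat\pi}(x,\cdot)$ is nonpositive and has mean zero under the full-support distribution $\hat\pi(x)$. Hence $\alpha^{\hat\pi}=0$.

Next, for $S\subseteq N$, obtain $(\pi^S,\tau^S)$ from $(\pi,\tau)$ by exchanging $\pi_j$ and $\tau_j$ for all $j\in S$. The contribution of player $i$ to $G(\tau^S,\pi^S)+G(\pi^S,\tau^S)$ changes sign when $i$ enters or leaves $S$. These $2^{|N|}$ quantities therefore sum to zero. Each is nonnegative by Eq. 3, so each vanishes, including the one for $S=\emptyset$. This fact has a known counterpart in population games, where a stable game without own-population interactions is null stable (see Hofbauer & Sandholm, 2009; Sandholm, 2010).

**Existence.** Let $Q$ be the continuous map that sends $y$ to the interior profile of maximizers in Eq. 7. The equation $\dot y=v^{Q(y),\sigma}$ has a continuous right-hand side. By Peano's theorem it has a solution on a maximal interval $[0,T)$, and Eq. 16 shows that $J$ is nonincreasing there.

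By Eq. 13, $\langle z^{\hat\pi},L_\psi(\pi^t)\rangle$ is then bounded below. Convexity gives the upper bounds $L_\psi(\pi^t(x))_a\le\psi_i(e_a)$. Since all entries of $z^{\hat\pi}$ are positive, $L_\psi(\pi^t)$ is bounded.

At each information set, $L_\psi(\pi^t)$ differs from $y^t$ by a multiple of the all-ones vector. Thus $\pi^t=Q(L_\psi(\pi^t))$ stays in a compact set of interior profiles. It follows that $\dot y^t$ is bounded, and so $T=\infty$. ∎

## D Proof of Theorem 8

Apply Lemma 7 with anchor $\sigma^k$ and $\pi=\sigma^{k+1}$. The left-hand side of Eq. 14 is nonpositive by stationarity. With Eq. 13 this gives, for every profile $\tau$,
$$G(\tau,\sigma^{k+1})+\mu\,\mathcal D_\phi(\sigma^{k+1},\sigma^k)\le\mu\langle z^\tau,L_\phi(\sigma^{k+1})-L_\phi(\sigma^k)\rangle.\tag{18}$$

A finite game with perfect recall has a Nash equilibrium in behavioral strategies, by the theorems of Nash and Kuhn. If $\tau$ is any such equilibrium, Eq. 3 gives $G(\tau,\sigma^{k+1})\ge-G(\sigma^{k+1},\tau)\ge0$. The right-hand side of Eq. 18 telescopes, and $L_\phi(\sigma^k)$ is bounded by compactness. Hence $\sum_k\mathcal D_\phi(\sigma^{k+1},\sigma^k)<\infty$. Compactness also bounds the reach weights away from zero, so strong convexity gives $\sigma^{k+1}-\sigma^k\to0$.

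Let $\sigma^{k_j}\to\bar\sigma$ be a convergent subsequence. Then $\bar\sigma$ is interior and $\sigma^{k_j+1}\to\bar\sigma$. Passing to the limit in Eq. 18 gives $G(\tau,\bar\sigma)\le0$ for every $\tau$, so $\bar\sigma$ is a Nash equilibrium.

Finally, take $\tau=\bar\sigma$ in Eq. 18. The left-hand side is nonnegative, and the right-hand side equals $\mu\big(\mathcal D_\phi(\bar\sigma,\sigma^k)-\mathcal D_\phi(\bar\sigma,\sigma^{k+1})\big)$. Thus $\mathcal D_\phi(\bar\sigma,\sigma^k)$ is nonincreasing. It tends to zero along $(k_j)$ and hence along the whole sequence. Strong convexity gives $\sigma^k\to\bar\sigma$. ∎

## E Proof of Theorem 9

For this perturbation, $W_1^\pi=-W_2^\pi$ for every interior $\pi$. Write $\pi=\pi^t$. The first two lines of Eq. 16 still hold, and with Eq. 15 they give
$$-\dot J(t)\ge\sum_i\big(W_i^\pi(\hat\pi_i,\pi_{-i})+W_i^{\hat\pi}(\pi_i,\hat\pi_{-i})\big)=\sum_i\big(W_i^\pi-W_i^{\hat\pi}\big)(\hat\pi_i,\pi_{-i}).$$
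The $i$-th term on the right is the expected total of $\mu(d_i^{\pi,\sigma}-d_i^{\hat\pi,\sigma})$ under $(\hat\pi_i,\pi_{-i})$. By Eq. 13, the difference $d_i^{\pi,\sigma}-d_i^{\hat\pi,\sigma}$ takes two forms:

- At a history $h$ of player $i$, it is $L_\phi(\hat\pi(h))-L_\phi(\pi(h))$. The action follows $\hat\pi$, so its mean is $D_\phi(\hat\pi(h),\pi(h))$.
- At a history $h$ of the opponent, it is $L_\phi(\pi(h))-L_\phi(\hat\pi(h))$. The action follows $\pi$, so its mean is $D_\phi(\pi(h),\hat\pi(h))$.

Weighting by $\rho^{\hat\pi_i,\pi_{-i}}(h)$ and grouping the terms by the mover gives Eq. 17.

In particular, $J$ is nonincreasing. By the existence argument in Appendix C, this alone keeps $\pi^t$ in a compact set of interior profiles. The weights in Eq. 17 are therefore bounded away from zero, and $\dot J\le-c\,\mathcal D_\phi(\hat\pi,\pi^t)$ for some $c>0$. The last paragraph of Section 4.1, with $c$ in place of $\mu$, gives $\pi^t\to\hat\pi$. ∎
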